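# On the Optimality of Score Matching in Kernel Exponential Families, with and without Random Fourier Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel exponential families are infinite-dimensional density models that score matching can fit without evaluating a normalizing constant. The available guarantee over the unit ball of the model, $n^{-1/2}$ in Fisher divergence, is the same for all kernels. It has remained open what the optimal rate is for a given kernel, whether score matching attains it, and whether it survives a random feature approximation. We answer these questions for shift-invariant kernels on $\mathbb R^d$ with a Gaussian base measure. We determine the minimax rate for every kernel with a finite second spectral moment, up to an additive term $(\log n)^{d+1}/n$, which is itself the exact rate for the Gaussian kernel. For Matérn and Gaussian kernels, the standard estimator and its random Fourier feature version attain this rate, and in the Matérn case our feature counts are optimal up to logarithms. A modified penalty gives the optimal Kullback–Leibler rate for these kernels within a factor $\log n$.

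## 1 INTRODUCTION

Exponential families become nonparametric models when their natural parameter ranges over a reproducing kernel Hilbert space (RKHS) [3, 15]. Given a kernel $k$ on $\mathbb R^d$, its RKHS $\mathcal H$ and a base density $\gamma$, the kernel exponential family consists of the densities
$$p_f=\frac{e^{f}\gamma}{\int e^f\,\mathrm d\gamma},\qquad f\in\mathcal H .$$
Throughout, $\gamma$ is the standard Gaussian. Other nondegenerate Gaussians reduce to this case by an affine change of variables, which preserves shift-invariance of the kernel.

The denominator makes the likelihood awkward to optimize. Score matching [7] avoids it by targeting the Fisher divergence
$$J(p\|q)=\tfrac12\int|\nabla\log p-\nabla\log q|^2\,p .$$
Integration by parts turns $J(p_{f_0}\|p_f)$, up to a constant, into an expectation that can be estimated from a sample $X_1,\dots,X_n$ of $p_{f_0}$. For a Hilbert space $V$ of functions and $\lambda>0$, this leads to
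$$\hat f_{V,\lambda}=\arg\min_{f\in V}\ \frac1n\sum_{i=1}^n\Big[\tfrac12|\nabla f(X_i)|^2+\Delta f(X_i)-X_i\cdot\nabla f(X_i)\Big]+\frac\lambda2\|f\|_V^2. \tag{1}$$
The choice $V=\mathcal H$ is the estimator of Sriperumbudur et al. [15]. It is computed from an $nd\times nd$ linear system of kernel derivatives. If $V$ is spanned by $m$ pairs of random Fourier features (RFF) [12], the system has size $2m\times2m$.

The following is known about (1) and related problems.

- For $f_0\in\mathcal H$, [15] proves $J=O_p(n^{-1/2})$. Under a source condition of order $\beta$ the exponent improves to $\min\{\frac23,\frac{2\beta+1}{2\beta+2}\}$. Nyström subsampling retains these rates [17], and other spectral filters remove the saturation at $\frac23$ [15, 22]. The exponents do not depend on the kernel. To our knowledge, the minimax rate for the family of a given kernel has not been determined.
- Optimal rates are known for univariate periodic splines [5], and for related elliptic problems in which the kernel and the differential operator share their eigenfunctions [9]. The efficiency of score matching in finite-dimensional families is studied in [8]. Fast rates for regression with observed differential information are given in [2].
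- In ridge regression, RFFs preserve the optimal rates [14], and leverage score sampling reduces their number [1, 14]. For problems with derivatives, there are approximation results for kernel derivatives [4, 18] and for target functions [10]. RFFs have been used for score matching [21], but we know of no optimal risk bound for them.

Our **contribution** is threefold. First, we express the minimax Fisher risk through the spectral measure of the kernel. Second, we show that (1) attains it, either on $\mathcal H$ or on a truncation of $\mathcal H$, and we bound the number of RFFs that preserve the guarantee for $\mathcal H$. For the Matérn kernel with Sobolev index $s>2+d/2$ and for the Gaussian kernel, $n^{-1/2}$ is replaced by the optimal rates
$$n^{-\frac{2s-2}{2s+d}}\qquad\text{and}\qquad\frac{(\log n)^{d+1}}n .$$
Third, we show that penalizing the RKHS norm of $\nabla f$ makes score matching nearly optimal in Kullback–Leibler (KL) divergence.

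Section 2 sets up the problem, Section 3 states the results, and Section 4 proves them. The supplement contains lower bounds on the number of features.

## 2 PROBLEM FORMULATION

**Notations:** We write $\|\cdot\|_\gamma$ for the norm of $L^2(\gamma)$, and $e_\omega(x)=e^{\mathrm i\omega\cdot x}$. Real Hilbert spaces are complexified when needed. The Ornstein–Uhlenbeck operator $L=-\Delta+x\cdot\nabla$ multiplies Hermite polynomials of degree $\ell$ by $\ell$, and $\|L^{1/2}h\|_\gamma=\|\nabla h\|_\gamma$. For a positive trace-class operator $B$, set
$$F_\lambda(B)=B(B+\lambda)^{-1},\qquad N_\lambda(B)=\operatorname{tr}F_\lambda(B).$$
For a finite measure $M$ on $\mathbb R^d$, let $b(M)=\int(1+|\omega|^2)\,\mathrm dM$, and define the operators
$$T_M=\int e_\omega\otimes e_\omega\,\mathrm dM,\qquad K_M=\int L^{1/2}e_\omega\otimes L^{1/2}e_\omega\,\mathrm dM$$
on $L^2(\gamma)$. If $M$ is symmetric, $\mathcal H_M$ is the RKHS of the kernel $\int\cos(\omega\cdot(x-y))\,\mathrm dM(\omega)$. It consists of the real functions $h=\int e_\omega g(\omega)\,\mathrm dM$, with $\|h\|_M=\|g\|_{L^2(M)}$. The integral operator of this kernel is $T_M$.

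Let $k$ be continuous and shift-invariant, with a symmetric spectral probability measure $\Lambda\ne\delta_0$. We always assume $b(\Lambda)<\infty$, and we drop the subscript $M$ when $M=\Lambda$. The data are i.i.d. from $p=p_{f_0}$, where $\|f_0\|\le R$. The minimax Fisher risk is
$$\mathcal R_n=\inf\Big\{r:\ \text{some estimator }\hat p\text{ has }\sup_{\|f_0\|\le R}\mathbb P\big(J(p_{f_0}\|\hat p)>r\big)\le\tfrac1{10}\Big\},$$
and $\mathcal R_n^{\rm KL}$ is defined in the same way for the KL divergence. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d,\Lambda,R$ and a confidence level $\delta\in(0,1)$. The sample size $n$ is assumed to exceed such a constant.

Split the frequencies into $A_0=\{|\omega|\le1\}$ and $A_j=\{2^{j-1}<|\omega|\le2^j\}$ for $j\ge1$. Let $\mathcal H_j$ and $T_j$ correspond to $\Lambda|_{A_j}$, so that $\mathcal H=\bigoplus_j\mathcal H_j$. With $(\mu_{ji})_i$ the eigenvalues of $T_j$, define
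$$W(\lambda)=\sum_{j,i}4^j\,\mathbf 1\{4^j\mu_{ji}>\lambda\},\qquad \overline W(\lambda)=\sum_{j,i}4^j\,\frac{4^j\mu_{ji}}{4^j\mu_{ji}+\lambda}.$$
Our rates are
$$\varepsilon_n=\inf_{\lambda>0}\Big\{\lambda+\frac{W(\lambda)}n\Big\}+\frac{(\log n)^{d+1}}n,\qquad \eta_n=\inf_{\lambda>0}\Big\{\lambda+\frac{N_\lambda(T)}n\Big\}+\frac1n,$$
and $\bar\varepsilon_n$, which is $\varepsilon_n$ with $\overline W$ in place of $W$. By monotonicity in $\lambda$,
$$W(\varepsilon_n)\le n\varepsilon_n,\qquad\overline W(\bar\varepsilon_n)\le n\bar\varepsilon_n,\qquad N_{\eta_n}(T)\le n\eta_n. \tag{2}$$

To construct RFFs, take an even probability density $w>0$ with respect to $\Lambda$. Draw $\omega_1,\dots,\omega_m$ i.i.d. from $w\Lambda$, independently of the data, and put
$$\Lambda_m=\frac1{2m}\sum_{i=1}^m\frac{\delta_{\omega_i}+\delta_{-\omega_i}}{w(\omega_i)}.$$
Then $\mathbb E\Lambda_m=\Lambda$. On $\mathcal H_{\Lambda_m}$, problem (1) is a ridge problem in the features $\cos(\omega_i\cdot x)/\sqrt{mw(\omega_i)}$ and $\sin(\omega_i\cdot x)/\sqrt{mw(\omega_i)}$. Kernel derivatives are thereby replaced by inner products of differentiated features, as in [18].

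Let $\nu=1$ for the Fisher loss and $\nu=0$ for the KL loss, and write $T^{(1)}=K$, $T^{(0)}=T$. We call the features *$(\nu,\lambda)$-sufficient* in either of two cases.

- **Plain features:** $w\equiv1$ and $m\ge\Omega^{2\nu}/\lambda$, where $\Omega\ge1$ satisfies $\|K_{\Lambda|\{|\omega|>\Omega\}}\|\le\lambda$.
- **Reweighted features:** $w=\frac12+\frac{\tau}{2N}$ and $m\ge C(1+N)\log(2+N)$ for a large constant $C$, where
$$\tau(\omega)=\big\|(T^{(\nu)}+\lambda)^{-1/2}L^{\nu/2}e_\omega\big\|_\gamma^2,\qquad N=\int\tau\,\mathrm d\Lambda=N_\lambda(T^{(\nu)}).$$
This is leverage score sampling [1], computed under the known measure $\gamma$. It does not use the data.

Our **goal** is to determine $\mathcal R_n$ and to attain it by (1) with few features.

## 3 MAIN RESULTS

**Theorem 1 (Minimax rate).** *For every kernel as above,*
$$\mathcal R_n+\frac{(\log n)^{d+1}}n\asymp\varepsilon_n .$$
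*The upper bound is attained by (1) on a data-independent subspace of $\mathcal H$. If $\Lambda$ dominates a positive multiple of $\mathcal N(0,\sigma^2I)$ for some $\sigma>0$, then $\mathcal R_n\asymp\varepsilon_n$.*

**Theorem 2 (Fisher guarantee).** *Assume $\int|\omega|^4\,\mathrm d\Lambda<\infty$, and let $\lambda=C_0\bar\varepsilon_n$ for a large enough constant $C_0$. Let $V=\mathcal H$, or $V=\mathcal H_{\Lambda_m}$ with $(1,\lambda)$-sufficient features. Then, with probability at least $1-\delta$,*
$$J\big(p\,\|\,p_{\hat f_{V,\lambda}}\big)\lesssim\bar\varepsilon_n .$$

**Theorem 3 (KL guarantee).** *Let $\lambda=\eta_n$, and $t=C_0\log n$ for a large enough constant $C_0$. Let $M=\Lambda$, or $M=\Lambda_m$ with $(0,\lambda)$-sufficient features. Let $V\subset\mathcal H_M$ be the space with norm*
$$\|f\|_V^2=t\|f\|_M^2+\sum_{i=1}^d\|\partial_if\|_M^2 .$$
*Then, with probability at least $1-\delta$,*
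$$\mathrm{KL}\big(p\,\|\,p_{\hat f_{V,\lambda}}\big)\lesssim\eta_n\log n .$$
*Conversely, if $T$ has at least $q+1$ eigenvalues above $\mu$, then $\mathcal R_n^{\rm KL}\gtrsim\min\{\mu,q/n\}$.*

**Corollary.** *Let $k$ be Gaussian, or of Matérn type, meaning that $\Lambda$ has a density $\asymp(1+|\omega|)^{-2s}$ with $s>2+d/2$. Then $\mathcal R_n\asymp\varepsilon_n\asymp\bar\varepsilon_n$ and $\mathcal R_n^{\rm KL}\gtrsim\eta_n$, with the following orders. The feature counts suffice for both Theorem 2 and Theorem 3.*

| Kernel | $\mathcal R_n$ | $\eta_n$ | plain $m$ | reweighted $m$ |
|---|---|---|---|---|
| Matérn | $n^{-\frac{2s-2}{2s+d}}$ | $n^{-\frac{2s}{2s+d}}$ | $n^{\frac{2s}{2s+d}}$ | $n^{\frac d{2s+d}}\log n$ |
| Gaussian | $(\log n)^{d+1}/n$ | $(\log n)^d/n$ | $n/(\log n)^d$ | $(\log n)^d\log\log n$ |

**Remarks.**

- **Assumptions:** The fourth moment in Theorem 2 is what makes $f\mapsto\Delta f(x)$ continuous on $\mathcal H$, so it is needed to define (1) on $\mathcal H$. For Matérn kernels it is equivalent to $s>2+d/2$. No boundedness or exponential tail condition is placed on the differentiated features.

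- **Comparison with earlier rates:** Under the fourth moment condition, dominated convergence gives $\overline W(\lambda)=o(1/\lambda)$. Hence $\bar\varepsilon_n=o(n^{-1/2})$ for every such kernel. The Matérn exponents agree with the classical ones on compact domains for derivative estimation [16] and for penalized likelihood [6]. Here they are reached by score matching on all of $\mathbb R^d$, up to a logarithm in the KL case.

- **The effective dimension does not determine the Fisher risk:** Take $d=1$ and $\Lambda\propto\sum_{j\ge1}j^{-2}16^{-j}(\delta_{2^j}+\delta_{-2^j})$, which has a finite fourth moment. Each $T_j$ with $j\ge1$ has rank two and trace $\asymp j^{-2}16^{-j}$. Thus $N_\lambda(T)+N_\lambda(K)\lesssim\log(1/\lambda)$, as for the Gaussian kernel. However, $W(\lambda)\asymp1/(\lambda\log^2(1/\lambda))$, and Theorem 1 gives
$$\mathcal R_n\asymp\frac1{\sqrt n\,\log n}.$$
So the exponent $1/2$ of [15] cannot be improved uniformly over kernels, even among those with exponentially decaying eigenvalues.

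- **Smoother targets:** Let $\Gamma$ be the operator on $\mathcal H$ with $\langle h,\Gamma h\rangle=\mathbb E_p|\nabla h|^2$. Suppose that $f_0=\Gamma^\beta v$ with $0\le\beta\le\frac12$, the source condition of [15]. Under the fourth moment condition, for $\lambda\ge C_0(\log n)/n$, the estimator $\hat f_{\mathcal H,\lambda}$ satisfies
$$J\lesssim\lambda^{1+2\beta}\|v\|^2+\frac{\overline W(\lambda)+(\log n)^{d+1}}n \tag{3}$$
with probability at least $1-\delta$. The earlier rates correspond to replacing $\overline W(\lambda)$ by $1/\lambda$.

- **Number of features:** For Matérn kernels and the Fisher loss, the reweighted count is optimal up to a factor $\log n$. The plain count is optimal up to a factor $(\log n)^{d/2}$ among estimators with polynomially bounded coefficients. Both claims are proved in the supplement. Once the frequencies are drawn, (1) costs $O(nm^2+m^3)$ operations. This is $n\operatorname{polylog}n$ for the Gaussian kernel with reweighted features.

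- **Scope:** The dimension is fixed and the base measure is Gaussian. We do not determine $\mathcal R_n$ when it is below $(\log n)^{d+1}/n$, and we do not know whether the factor $\log n$ in Theorem 3 is needed.

- **Difficulty:** In regression, the noise covariance is dominated by the quadratic form that defines the loss. In (1) the loss involves first derivatives and the noise involves second derivatives, so this fails. The variance is governed by $\operatorname{tr}(LF_\lambda(K))$, where $L$ is unbounded and need not commute with $K$. We handle this by showing that the frequency $\omega$ essentially occupies Hermite degrees of order $|\omega|^2$. For the KL bound, we test the optimality condition of (1) against $(t-\Delta)^{-1}$ applied to the error. This is possible because every space $\mathcal H_M$, including an RFF space, is invariant under that operator.

## 4 PROOFS

**Notations:** $P$ and $P_n$ denote expectation under $p$ and under the empirical measure. We allow each of finitely many events to fail with probability $\delta$, and rescale $\delta$ at the end. The operators $\Pi_{>r}$ and $\Pi_{<r}$ project onto Hermite degrees above and below $r$, and $\Pi_j$ projects onto degrees in $[4^j/8,\,8\cdot4^j]$. Thus $\Pi_j\Pi_{j'}=0$ if $|j-j'|\ge4$. Let $j_0$ be the least $j$ with $4^j\ge200\log n$. Traces of the form $\operatorname{tr}(LG)$, for positive $G$, are computed in the Hermite basis.

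For a closed subspace $V\subset\mathcal H_M$ with inclusion $S:V\to L^2(\gamma)$, let
$$T_V=SS^*,\qquad K_V=(L^{1/2}S)(L^{1/2}S)^*,\qquad D_\lambda(V)=\operatorname{tr}\big(LF_\lambda(K_V)\big),$$
$$a^{(\nu)}_\lambda(V)=\min_{f\in V}\big\{\|L^{\nu/2}(f_0-f)\|_\gamma^2+\lambda\|f\|_M^2\big\}.$$
The range of $K_V$ is orthogonal to the constants, so $N_\lambda(K_V)\le D_\lambda(V)$.

We use three groups of standard facts.

**(F1)** Since $\langle v,(B+\lambda)^{-1}v\rangle=\sup_z\{2\operatorname{Re}\langle v,z\rangle-\langle z,(B+\lambda)z\rangle\}$, the map $B\mapsto\langle v,F_\lambda(B)v\rangle$ is increasing and concave. The function $N_\lambda$ is subadditive, $N_\lambda(cB)\le cN_\lambda(B)$ for $c\ge1$, and $N_\lambda(Y^*Y)=N_\lambda(YY^*)$. For an orthogonal projection $\Pi$,
$$N_\lambda(B)\le\operatorname{rank}\Pi+\operatorname{tr}((1-\Pi)B)/\lambda .$$
Finally, $\min_z\{\|v-Yz\|^2+\lambda\|z\|^2\}=\lambda\langle v,(YY^*+\lambda)^{-1}v\rangle$.

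**(F2)** Let $Z_1,\dots,Z_q$ be i.i.d. positive operators with trace-class mean $B$, such that $\|(B+\lambda)^{-1/2}Z_i(B+\lambda)^{-1/2}\|\le\rho$. If $q\ge C\rho\log((2+N_\lambda(B))/\delta)$ for a universal $C$, then with probability at least $1-\delta$,
$$\frac1q\sum_iZ_i+\lambda\succeq\tfrac12(B+\lambda).$$
This is trivial if $\|B\|\le\lambda$. Otherwise it is the intrinsic-dimension Bernstein inequality [11; 19, Theorem 7.7.1], with variance bound $\rho F_\lambda(B)$.

**(F3)** Every orthonormal system $(f_l)$ in $\mathcal H_M$ satisfies $\sum_l(f_l(x)^2+|\nabla f_l(x)|^2)\le b(M)$. In particular $f_0$ and $\nabla f_0$ are bounded by a constant, and $p\asymp\gamma$. The Stein operator
$$\mathcal Ah=\Delta h+\nabla\log p\cdot\nabla h=-Lh+\nabla f_0\cdot\nabla h$$
satisfies $P[\nabla g\cdot\nabla h]=-P[g\,\mathcal Ah]$ for $g\in C_b^1$ and $h\in C^2_b$. In particular $P\mathcal Ah=0$. With $v=f-f_0$,
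$$\mathrm{KL}(p\|p_f)=\log Pe^{v-Pv}\le\tfrac12e^{2\|v\|_\infty}\operatorname{Var}_p(v). \tag{4}$$

The optimality condition of (1) reads
$$P_n[\nabla(\hat f-f_0)\cdot\nabla g]+\lambda\langle\hat f,g\rangle_V=-P_n\mathcal Ag\qquad(g\in V). \tag{5}$$

The **proof of Theorems 1 and 2** has six steps.

1. We relate Fourier frequencies to Hermite degrees.
2. We bound the risk of (1) by $a^{(1)}_\lambda$ and $D_\lambda$.
3. We bound $D_\lambda$ one annulus at a time.
4. A truncation gives the upper bound of Theorem 1.
5. A hypercube spread over the annuli gives its lower bound.
6. We pass to random features.

**Step 1.** The generating function of the Hermite polynomials gives $e_\omega=e^{-|\omega|^2/2}\sum_\alpha(\mathrm i\omega)^\alpha \mathrm{He}_\alpha/\alpha!$. Hence the degree-$\ell$ component of $e_\omega$ has squared norm $\mathbb P(Z=\ell)$, where $Z$ is Poisson with mean $|\omega|^2$.

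Let $r\ge1$ and $|\omega|^2\le r$. Since $Z^2\mathbf 1\{Z>8r\}\lesssim e^{Z-4r}$ and $\mathbb Ee^Z\le e^{2r}$,
$$\|L\Pi_{>8r}e_\omega\|_\gamma^2\lesssim e^{-r}. \tag{6}$$
If $|\omega|^2\ge r/4$, the Chernoff bound gives $\|\Pi_{<r/8}e_\omega\|^2_\gamma\le e^{-r/32}$. Take $r=4^j$ in both bounds and integrate over $A_j$, using Cauchy–Schwarz. This yields
$$\|(1+L)^{1/2}(1-\Pi_j)h\|_\gamma\lesssim e^{-4^j/80}\|h\|\qquad(h\in\mathcal H_j,\ j\ge1). \tag{7}$$

Now let $M$ be supported in a ball of radius $\sqrt r$, with $r\ge1$. Multiplication by a plane wave is unitary on $L^2(\gamma)$, so we may center the ball at the origin. Apply (6) and (F1) with $r$ replaced by $r+\log_+(M(\mathbb R^d)/\lambda)$. We obtain
$$N_\lambda(T_M)\lesssim\big(r+\log_+(M(\mathbb R^d)/\lambda)\big)^d. \tag{8}$$

**Step 2.** Let $V\subset\mathcal H_M$ be a closed subspace that does not depend on the data, where $M$ has a finite fourth moment. Suppose that $\varepsilon\ge1/n$, $b(M)\lesssim1$ and $D_\varepsilon(V)\lesssim n\varepsilon$. We show that for $\lambda=C_0\varepsilon$ with $C_0$ large, with probability at least $1-\delta$,
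$$J\big(p\,\|\,p_{\hat f_{V,\lambda}}\big)\lesssim a_\lambda^{(1)}(V)+\varepsilon. \tag{9}$$

Let $\Gamma$ and $\hat\Gamma$ be the operators on $V$ with quadratic forms $P|\nabla h|^2$ and $P_n|\nabla h|^2$. With $Y=L^{1/2}S$, we have $\Gamma\asymp Y^*Y$. Therefore $N_\lambda(\Gamma)\lesssim D_\varepsilon(V)\lesssim n\varepsilon$. For large $C_0$, (F2) applies with $\rho=b(M)/\lambda$ and gives
$$\hat\Gamma+\lambda\succeq\tfrac12(\Gamma+\lambda). \tag{10}$$

Let $\xi\in V$ represent the centered functional $h\mapsto P_n\mathcal Ah$. Since $\|L^{1/2}h\|_\gamma\le\|Lh\|_\gamma$, we have $P(\mathcal Ah)^2\lesssim\|Lh\|_\gamma^2=\|L^{1/2}Yh\|_\gamma^2$. Consequently,
$$\mathbb E\|(\Gamma+\lambda)^{-1/2}\xi\|_M^2\lesssim\frac1n\operatorname{tr}\big(LY(Y^*Y+\lambda)^{-1}Y^*\big)=\frac{D_\lambda(V)}n\lesssim\varepsilon. \tag{11}$$

Let $f_*$ attain $a^{(1)}_\lambda(V)$, and put $h=\hat f-f_*$. Taking $g=h$ in (5),
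$$\langle h,(\hat\Gamma+\lambda)h\rangle_M=P_n[\nabla(f_0-f_*)\cdot\nabla h]-\lambda\langle f_*,h\rangle_M-\langle\xi,h\rangle_M .$$
Cauchy–Schwarz and (10) give
$$\langle h,(\Gamma+\lambda)h\rangle_M\lesssim P_n|\nabla(f_0-f_*)|^2+\lambda\|f_*\|_M^2+\|(\Gamma+\lambda)^{-1/2}\xi\|_M^2 .$$
The right side has expectation $\lesssim a_\lambda^{(1)}(V)+\varepsilon$. Markov's inequality and $J\le\langle h,\Gamma h\rangle_M+P|\nabla(f_0-f_*)|^2$ prove (9).

**Step 3.** Let $V=\bigoplus_jV_j$ with closed subspaces $V_j\subset\mathcal H_j$, and let $\lambda\ge1/n$. We show that
$$D_\lambda(V)\lesssim(\log n)^{d+1}+\sum_{j>j_0}4^jN_\lambda(4^jT_{V_j}), \tag{12}$$
$$N_\lambda(K_V)\lesssim(\log n)^{d}+\sum_{j>j_0}N_\lambda(4^jT_{V_j}). \tag{13}$$

Put $B_j=\sum_{i\le j}K_{V_i}$. Define $G_{j_0}=F_\lambda(B_{j_0})$, and $G_j=F_\lambda(B_j)-F_\lambda(B_{j-1})$ for $j>j_0$. By (F1),
$$0\preceq G_j\preceq B_j/\lambda,\qquad F_\lambda(K_V)=\sum_{j\ge j_0}G_j .$$
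The operator $B_j$ is dominated by $K_{\Lambda|\{|\omega|\le2^j\}}$. Splitting the Hermite degrees at $8\cdot4^j$ and using (6),
$$\operatorname{tr}(LG_j)\le8\cdot4^j\operatorname{tr}G_j+\lambda^{-1}\operatorname{tr}(L\Pi_{>8\cdot4^j}B_j)\lesssim4^j\operatorname{tr}G_j+ne^{-4^j}.$$

By (F1) and (6), $\operatorname{tr}G_{j_0}\lesssim(\log n)^d$. For $j>j_0$, let $S_j$ be the inclusion of $V_j$ in $L^2(\gamma)$. Subadditivity, the bound $L\preceq8\cdot4^j+L\Pi_{>8\cdot4^j}$ and (6) give
$$\operatorname{tr}G_j\le N_\lambda(K_{V_j})=N_\lambda(S_j^*LS_j)\lesssim N_\lambda(4^jT_{V_j})+ne^{-4^j}.$$
Since $\sum_{j\ge j_0}4^jne^{-4^j}\lesssim1$, summing over $j$ proves (12) and (13).

**Step 4.** Let $h_{ji}\in\mathcal H_j$ be real $L^2(\gamma)$-orthonormal eigenfunctions of $T_j$ with eigenvalues $\mu_{ji}>0$. They are orthogonal in $\mathcal H$, and $\|h_{ji}\|^2=1/\mu_{ji}$. Choose
$$V_j=\mathcal H_j\quad(j\le j_0),\qquad V_j=\operatorname{span}\{h_{ji}:4^j\mu_{ji}>\varepsilon_n\}\quad(j>j_0).$$
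As $4^j\|T_j\|\le4^j\Lambda(A_j)\to0$, only finitely many $V_j$ are nonzero. So Step 2 is available with $M$ the restriction of $\Lambda$ to a ball. By (12) and (2),
$$D_{\varepsilon_n}(V)\lesssim(\log n)^{d+1}+W(\varepsilon_n)\lesssim n\varepsilon_n .$$

Let $f_*$ be the $\mathcal H$-orthogonal projection of $f_0$ onto $V$. Then $f_0-f_*=\sum_{j>j_0}r_j$, where
$$r_j\in\mathcal H_j,\qquad\sum_j\|r_j\|^2\le R^2,\qquad4^j\|r_j\|_\gamma^2\le\varepsilon_n\|r_j\|^2 .$$
Grouping the indices modulo 4 gives
$$\Big\|L^{1/2}\sum_j\Pi_jr_j\Big\|_\gamma^2\le32\sum_j4^j\|r_j\|^2_\gamma\le32R^2\varepsilon_n .$$
By (7), $\sum_j\|L^{1/2}(1-\Pi_j)r_j\|_\gamma\lesssim1/n$. Hence $a^{(1)}_{C_0\varepsilon_n}(V)\lesssim\varepsilon_n$, and (9) gives $\mathcal R_n\lesssim\varepsilon_n$.

**Step 5.** We use a weighted form of Assouad's argument [20]. Suppose that finitely many $h_a\in\mathcal H$ with $\|h_a\|_\gamma\le1$, weights $u_a>0$ and a number $\mu>0$ satisfy
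$$\Big\|\sum_a\theta_ah_a\Big\|^2\le\frac1\mu\sum_au_a\theta_a^2,\qquad\Big\|\nabla\sum_a\theta_ah_a\Big\|_\gamma^2\gtrsim\sum_au_a\theta_a^2 \tag{14}$$
for all real $\theta$. With $U=\sum_au_a$, we claim that
$$\mathcal R_n\gtrsim\min\{\mu,U/n\}. \tag{15}$$

Put $\zeta^2=c\min\{\mu/U,1/n\}$ and $f_\sigma=\zeta\sum_a\sigma_ah_a$, for uniformly random signs $\sigma$. For small $c$, all $f_\sigma$ have norm at most $R$. By (4) and Pinsker's inequality, changing one sign changes the law of the sample by at most $\frac12$ in total variation. Thus any estimate $\hat\sigma$ errs in each coordinate with probability at least $\frac14$. The weighted error $\sum_au_a\mathbf 1\{\hat\sigma_a\ne\sigma_a\}$ is at most $U$ and has mean at least $U/4$. It therefore exceeds $U/8$ with probability at least $\frac17$.

Given $\hat p$, let $\hat\sigma$ minimize $\|\nabla\log\hat p-\nabla\log p_{f_{\hat\sigma}}\|_\gamma$. By the triangle inequality, $p_{f_\sigma}\asymp\gamma$ and (14), the loss of $\hat p$ is at least a constant times $\zeta^2$ times the weighted error. This proves (15).

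Now let $\varepsilon'=\inf_\lambda\{\lambda+W(\lambda)/n\}$. For the first assertion of Theorem 1 we may assume $\varepsilon'\ge C(\log n)^{d+1}/n$ with $C$ large, since otherwise there is nothing to prove. Take $\mu=\varepsilon'/2$, so that $W(\mu)\ge n\varepsilon'/2$. By (8), the annuli $j\le j_0$ contribute at most
$$2\sum_{j\le j_0}4^jN_\mu(4^jT_j)\lesssim(\log n)^{d+1}$$
to $W(\mu)$. Hence the indices $j>j_0$ in some residue class modulo 4 contribute at least $n\varepsilon'/16$. Use the functions $h_{ji}$ from this class with $4^j\mu_{ji}>\mu$, and the weights $u_{ji}=4^j$.

The first condition in (14) holds by orthogonality in $\mathcal H$. For the second, put $g_j=\sum_i\theta_{ji}h_{ji}$ and $\theta_j=(\theta_{ji})_i$. Then $\|g_j\|_\gamma=|\theta_j|$ and $\|g_j\|\le2^j\sqrt n\,|\theta_j|$. By (7),
$$\|(1+L)^{1/2}(1-\Pi_j)g_j\|_\gamma\le\kappa_j|\theta_j|,\qquad\sum_{j>j_0}\kappa_j^2=o(1).$$
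The projections $\Pi_j$ in the class are mutually orthogonal, so
$$\Big\|L^{1/2}\sum_jg_j\Big\|_\gamma\ge\Big(\sum_j\frac{4^j}8(1-\kappa_j^2)|\theta_j|^2\Big)^{1/2}-o(1)\,|\theta| .$$
Thus (14) holds, and (15) gives $\mathcal R_n\gtrsim\varepsilon'$.

Finally, suppose that $\Lambda$ dominates a multiple of a Gaussian. The integral operator of a Gaussian kernel in $L^2(\gamma)$ has eigenvalues $c\rho^{|\alpha|}$, $\alpha\in\mathbb N^d$, for some $\rho\in(0,1)$ [13, Section 4.3.1]. So $T$ has $\gtrsim(\log n)^d$ eigenvalues above $n^{-1/2}$. Intersect the span of their eigenfunctions with the orthogonal complement of the polynomials of degree at most $c'\log n$. For small $c'$ this removes at most half of the dimensions. An $L^2(\gamma)$-orthonormal basis of the intersection satisfies (14) with $u_a=c'\log n$ and $\mu=n^{-1/2}$. Therefore $\mathcal R_n\gtrsim(\log n)^{d+1}/n$, which completes the proof of Theorem 1. ∎

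**Step 6.** By (12) and (2), $D_{\bar\varepsilon_n}(\mathcal H)\lesssim n\bar\varepsilon_n$. Also $a_\lambda^{(1)}(\mathcal H)\le\lambda R^2$. So (9) proves Theorem 2 for $V=\mathcal H$.

For random features, $\mathbb EK_{\Lambda_m}=K$ and $\mathbb ET_{\Lambda_m}=T$. Apply the concavity in (F1) to each Hermite polynomial. Jensen's inequality gives, for every $\varepsilon>0$,
$$\mathbb ED_\varepsilon(\mathcal H_{\Lambda_m})\le D_\varepsilon(\mathcal H),\qquad\mathbb EN_\varepsilon(T_{\Lambda_m})\le N_\varepsilon(T),\qquad\mathbb Eb(\Lambda_m)=b(\Lambda). \tag{16}$$
By Markov's inequality, the hypotheses of Step 2 hold for $\mathcal H_{\Lambda_m}$ with probability at least $1-\delta$. It remains to show that $(\nu,\lambda)$-sufficient features satisfy
$$a_\lambda^{(\nu)}(\mathcal H_{\Lambda_m})\lesssim\lambda\quad\text{with probability at least }1-\delta. \tag{17}$$

*Plain features.* Write $f_0=\int e_\omega g\,\mathrm d\Lambda$. Let $E=\{|\omega|\le\Omega\}$ if $\nu=1$, and $E=\mathbb R^d$ if $\nu=0$. Put $f_*=\int_Ee_\omega g\,\mathrm d\Lambda_m$. Then $\mathbb E\|f_*\|^2_{\Lambda_m}\le R^2$. Since $\|L^{\nu/2}e_\omega\|_\gamma^2=|\omega|^{2\nu}$, the bias–variance decomposition gives
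$$\mathbb E\|L^{\nu/2}(f_0-f_*)\|_\gamma^2\le\lambda R^2+\Omega^{2\nu}R^2/m\le2\lambda R^2 .$$
Markov's inequality gives (17).

*Reweighted features.* The operator $T^{(\nu)}_{\Lambda_m}$ is an average of $m$ i.i.d. positive operators. They satisfy (F2) with $\rho=\sup\tau/w\le2N$. With $v_0=L^{\nu/2}f_0$, (F1) and (F2) give
$$a_\lambda^{(\nu)}(\mathcal H_{\Lambda_m})=\lambda\big\langle v_0,(T^{(\nu)}_{\Lambda_m}+\lambda)^{-1}v_0\big\rangle\le2a_\lambda^{(\nu)}(\mathcal H)\le2\lambda R^2 .$$
This proves (17). Applying (9) conditionally on the frequencies proves Theorem 2. ∎

The **proof of (3)** uses the same ingredients. For $V=\mathcal H$, (5) says $\hat f-f_0=-(\hat\Gamma+\lambda)^{-1}(\lambda f_0+\xi)$. Since $N_\lambda(\Gamma)\le b(\Lambda)/\lambda$, (F2) gives (10) for $\lambda\ge C_0(\log n)/n$. Then
$$J\lesssim\lambda^2\|(\Gamma+\lambda)^{-1/2}\Gamma^\beta v\|^2+\|(\Gamma+\lambda)^{-1/2}\xi\|^2 .$$
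The first term is at most $\lambda^{1+2\beta}\|v\|^2$. As in (11), the second has mean $\lesssim D_\lambda(\mathcal H)/n$, which (12) bounds. ∎

We turn to the **proof of Theorem 3**. By (2), (16) and (17), we may condition on the frequencies and assume that
$$b:=b(M)\lesssim1,\qquad N_\lambda(T_M)\lesssim n\lambda,\qquad\|f_0-f_*\|_\gamma^2+\lambda\|f_*\|_M^2\lesssim\lambda$$
for some $f_*\in\mathcal H_M$. If $M=\Lambda$, take $f_*=f_0$. By (F3), $f_*$ and $\nabla f_*$ are bounded by a constant. The space $V$ is the RKHS of the spectral measure $M/(t+|\omega|^2)$. This measure has a finite fourth moment, so (1) is well defined.

For $h\in\mathcal H_M$, let $\check h=(t-\Delta)^{-1}h$, obtained by dividing the coefficient $g(\omega)$ by $t+|\omega|^2$. Then $\check h\in V\cap C_b^3$, and $\langle f,\check h\rangle_V=\langle f,h\rangle_M$ for $f\in V$. Define
$$Q(h)=tP|\nabla\check h|^2+P(\Delta\check h)^2+\lambda\|h\|_M^2=:\langle h,(B+\lambda)h\rangle_M .$$
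The maps $h\mapsto\sqrt t\,\partial_i\check h$ and $h\mapsto\Delta\check h$ are contractions of $\mathcal H_M$. Hence (F1) and $p\asymp\gamma$ give
$$N_\lambda(B)\lesssim N_\lambda(T_M)\lesssim n\lambda .$$
Let $(h_l)$ be a $Q$-orthonormal basis. Then $\sum_l\langle h_l,Bh_l\rangle_M=N_\lambda(B)$ and $\sum_l|\nabla\check h_l(x)|^2\le b/\lambda$.

*Coercivity.* We have $|\nabla\log p(x)|\le|x|+C$. For large $C_0$ it follows that
$$P\big[|\nabla\log p|^2\,\mathbf 1\{|\nabla\log p|^2>t\}\big]\le n^{-2}\le\lambda/b .$$
Splitting on the event in the indicator gives
$$P(\nabla\log p\cdot\nabla\check h)^2\le tP|\nabla\check h|^2+\lambda\|h\|_M^2, \tag{18}$$
$$P(\mathcal A\check h)^2\le2Q(h),\qquad\sum_lP(\mathcal A\check h_l)^2\le2N_\lambda(B)+2. \tag{19}$$
Since $h=t\check h-\Delta\check h$, integration by parts yields
$$P[\nabla h\cdot\nabla\check h]=tP|\nabla\check h|^2+P[\Delta\check h\,\mathcal A\check h]\ge tP|\nabla\check h|^2+\tfrac12P(\Delta\check h)^2-\tfrac12P(\nabla\log p\cdot\nabla\check h)^2 .$$
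Together with (18), this shows
$$P[\nabla h\cdot\nabla\check h]+\lambda\|h\|_M^2\ge\tfrac12Q(h).$$

To pass to $P_n$, let $Z$ be the Hilbert–Schmidt norm of the bilinear form $(f,h)\mapsto(P_n-P)[\nabla f\cdot\nabla\check h]$, with respect to the norms $\|f\|_M$ and $Q(h)^{1/2}$. For an orthonormal basis $(f_i)$ of $\mathcal H_M$,
$$\mathbb EZ^2\le\frac1nP\Big[\sum_i|\nabla f_i|^2\sum_l|\nabla\check h_l|^2\Big]\le\frac{bN_\lambda(B)}{nt}\lesssim\frac\lambda t .$$
So $Z\le\sqrt\lambda/4$ with probability at least $1-\delta$. Since $\|h\|_M^2\le Q(h)/\lambda$, on this event
$$P_n[\nabla h\cdot\nabla\check h]+\lambda\|h\|_M^2\ge\tfrac14Q(h)\qquad\text{for all }h\in\mathcal H_M. \tag{20}$$

*The error.* Let $h=\hat f-f_*$ and $v=f_0-f_*$. Take $g=\check h$ in (5). By (20) and integration by parts,
$$\tfrac14Q(h)\le-P[v\,\mathcal A\check h]-\lambda\langle f_*,h\rangle_M+(P_n-P)[\nabla v\cdot\nabla\check h-\mathcal A\check h].$$
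The first two terms are $\lesssim\sqrt{\lambda Q(h)}$, by (19) and the choice of $f_*$. The last term is a linear functional of $h$. Its squared dual norm with respect to $Q^{1/2}$ has mean at most
$$\frac2n\sum_l\Big(\|\nabla v\|_\infty^2P|\nabla\check h_l|^2+P(\mathcal A\check h_l)^2\Big)\lesssim\frac{N_\lambda(B)+1}n\lesssim\lambda .$$
Markov's inequality now gives $Q(h)\lesssim\lambda$. In particular $\|h\|_M\lesssim1$, so $\|\hat f-f_0\|_\infty\lesssim1$. The Gaussian Poincaré inequality and $p\asymp\gamma$ imply
$$\operatorname{Var}_p(h)\lesssim t^2P|\nabla\check h|^2+P(\Delta\check h)^2\le tQ(h).$$
Thus $\operatorname{Var}_p(\hat f-f_0)\lesssim t\lambda$, and (4) gives the upper bound.

*The converse.* The span of the top $q+1$ eigenfunctions of $T$ contains $q$ functions that are orthonormal and centered in $L^2(\gamma)$. They satisfy the first condition of (14) with $u_a=1$. For uniformly bounded $f$ and $f'$, the squared Hellinger distance between $p_f$ and $p_{f'}$ is $\gtrsim\operatorname{Var}_\gamma(f-f')$. The proof of (15) therefore applies to the squared Hellinger distance, which is dominated by the KL divergence. ∎

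It remains to give the **proof of the corollary**. Both spectral measures dominate a multiple of a Gaussian, so $\mathcal R_n\asymp\varepsilon_n$. Also $W\le2\overline W$, so $\varepsilon_n\le2\bar\varepsilon_n$. If $M$ has a Lebesgue density $\varrho$, then Plancherel's theorem and the boundedness of $\gamma$ give
$$\|T_M\|\lesssim\sup_\omega\varrho(\omega),\qquad\|K_M\|\lesssim\sup_\omega|\omega|^2\varrho(\omega). \tag{21}$$

- **Matérn kernel.** Let $\varrho_j=2^{-2sj}$. Then $\|T_j\|\lesssim\varrho_j$, $\operatorname{tr}T_j\lesssim\varrho_j2^{jd}$, and
$$\operatorname{tr}T_j^2=\iint_{A_j\times A_j}e^{-|\omega-\omega'|^2}\,\mathrm d\Lambda(\omega)\,\mathrm d\Lambda(\omega')\gtrsim\varrho_j^22^{jd}.$$
For small $c$, the eigenvalues below $c\varrho_j$ contribute at most half of $\operatorname{tr}T_j^2$. Therefore
$$\#\{i:\mu_{ji}>c\varrho_j\}\gtrsim2^{jd}. \tag{22}$$
In the other direction, cover $A_j$ by $O(2^{jd})$ unit cubes. Subadditivity and (8) give
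$$N_\lambda(4^{\nu j}T_j)\lesssim2^{jd}\min\{x_j,(1+\log_+x_j)^d\},\qquad x_j=4^{\nu j}\varrho_j/\lambda. \tag{23}$$
Since $2s-2>d+2$, summing (23) over $j$ and using (22) shows that, for small $\lambda$,
$$W(\lambda)\asymp\overline W(\lambda)\asymp\lambda^{-\frac{d+2}{2s-2}},\qquad N_\lambda(T)\asymp\lambda^{-\frac d{2s}} .$$
This gives $\varepsilon_n$, $\bar\varepsilon_n$ and $\eta_n$. By (13) and (23), $N_\lambda(K)\lesssim(\log n)^d+\lambda^{-d/(2s-2)}$. By (21), we may take $\Omega\asymp\lambda^{-1/(2s-2)}$. These bounds give the feature counts. The KL lower bound follows from $T\succeq T_j$, (22) and Theorem 3, with $2^j\asymp n^{1/(2s+d)}$.

- **Gaussian kernel.** Let $\lambda\ge1/n$. By (8), the annuli with $4^j\le C\log n$ contribute $\lesssim(\log n)^{d+1}$ to $\overline W(\lambda)$. For large $C$, the others contribute at most $n\sum_j16^j\Lambda(A_j)\lesssim1$. Hence $\varepsilon_n\asymp\bar\varepsilon_n\asymp(\log n)^{d+1}/n$. Only boundedly many $j>j_0$ satisfy $4^j\le C\log n$, so (13) gives $N_\lambda(K)\lesssim(\log n)^d$. By (21), we may take $\Omega^2\asymp\log n$. The eigenvalues $c\rho^{|\alpha|}$ of $T$ give $\eta_n\asymp(\log n)^d/n$ and, through Theorem 3, the KL lower bound. ∎

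# Supplement

## A LOWER BOUNDS ON THE NUMBER OF FEATURES

Let the kernel be of Matérn type, and consider functions of the form
$$f(x)=\sum_{i=1}^m\big(\alpha_i\cos(\omega_i\cdot x)+\beta_i\sin(\omega_i\cdot x)\big).$$

**Proposition.**

*(i) For any joint law of the frequencies and all large $m$, there is an $f_0$ with $\|f_0\|\le R$ such that, with probability at least $\frac13$, every such $f$ satisfies*
$$J(p_{f_0}\|p_f)\gtrsim m^{-(2s-2)/d}.$$

*(ii) Let the frequencies be i.i.d. from $\Lambda$, let $(\log n)^s\le m\le n$, and fix $A>0$. There is an $f_0$ with $\|f_0\|\le R$ such that, with probability at least $\frac12$, every such $f$ with $\sum_i(|\alpha_i|+|\beta_i|)\le n^A$ satisfies*
$$J(p_{f_0}\|p_f)\gtrsim\big(m(\log n)^{d/2}\big)^{-(s-1)/s}.$$
*The constant in (ii) also depends on $A$.*

Thus the minimax rate requires $m\gtrsim n^{d/(2s+d)}$ for any data-independent frequencies. In the setting of (ii) it requires $m\gtrsim n^{2s/(2s+d)}/(\log n)^{d/2}$.

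*Proof of (i).* By (22), for some $j$ with $2^{jd}\asymp m$, there is a $4m$-dimensional subspace of $\mathcal H_j$ on which $\|h\|^2\lesssim2^{2sj}\|h\|_\gamma^2$. For large $m$, (7) gives $\|(1-\Pi_j)h\|_\gamma\le\frac12\|h\|_\gamma$ on this subspace. Hence
$$\|\nabla h\|_\gamma^2\gtrsim4^j\|h\|_\gamma^2\gtrsim2^{-(2s-2)j}\|h\|^2 .$$
Choose a basis $v_1,\dots,v_{4m}$ whose gradients are orthonormal in $L^2(\gamma)$. The gradients of the features span a space of dimension at most $2m$. The squared distances of the $\nabla v_a$ to this space therefore sum to at least $2m$, and each is at most 1. For some $a$ the squared distance has mean at least $\frac12$, so it exceeds $\frac14$ with probability at least $\frac13$. Take $f_0=Rv_a/\|v_a\|$. ∎

*Proof of (ii).* Let $r=C_1\sqrt{\log n}$ and $\Omega=C_2(mr^d)^{1/(2s)}$, where first $C_1$ and then $C_2$ are chosen large. Since $m\ge(\log n)^s$, we have $\Omega\ge4r$. Fix $\omega_0$ with $|\omega_0|=\Omega$. The probability that some $\omega_i$ lies within distance $r$ of $\pm\omega_0$ is $\lesssim mr^d\Omega^{-2s}$, which is at most $\frac12$. Assume that this does not happen.

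Let $E$ be the union of the unit balls around $\pm\omega_0$, and set
$$f_0=R\,\Lambda(E)^{-1/2}\int_Ee_\omega\,\mathrm d\Lambda .$$
Then $\|f_0\|=R$ and $\Lambda(E)\asymp\Omega^{-2s}$. The identity
$$\langle\nabla e_\omega,\nabla e_{\omega_0}\rangle_\gamma=(\omega\cdot\omega_0)\,e^{-|\omega-\omega_0|^2/2}$$
gives
$$|\langle\nabla f_0,\nabla e_{\omega_0}\rangle_\gamma|\gtrsim\Omega^{2-s},\qquad|\langle\nabla f,\nabla e_{\omega_0}\rangle_\gamma|\lesssim n^A\Omega^2e^{-r^2/4}.$$
Since $\Omega^s\lesssim n$, the second quantity is negligible against the first when $C_1$ is large. Dividing by $\|\nabla e_{\omega_0}\|_\gamma=\Omega$ gives $\|\nabla(f-f_0)\|_\gamma\gtrsim\Omega^{1-s}$. The claim follows from $p_{f_0}\asymp\gamma$. ∎
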